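# SUPERLINEAR CONVERGENCE OF FEASIBLE SEQUENTIAL QUADRATIC PROGRAMMING WITH A FIXED TILT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible Sequential Quadratic Programming (SQP) methods tilt the SQP direction into the feasible set, and obtain superlinear convergence by letting the tilt vanish. We show that it need not vanish. With the tilting parameter frozen at any positive value, a straight line search alternating two step lengths generates feasible descent iterates whose even subsequence converges Q-superlinearly. We assume linearly independent active gradients, an accumulation point with strong second order sufficiency and nonzero objective gradient, and a Dennis–Moré condition on bounded, uniformly positive definite matrices. On $C^2$ problems solved at a nondegenerate vertex, the R-order per evaluation is at least $\sqrt2$, and no deterministic step length rule guarantees more. On an example without strict complementarity, the even iterates converge quadratically, while the vanishing-tilt algorithm of Lawrence and Tits converges no faster than $1/k$.

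## 1 Introduction

This paper deals with the problem

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,\tag{P}$$

with smooth $f,g_j:\mathbb R^n\to\mathbb R$, and with methods that decrease $f$ at every iteration without leaving the feasible set $X$. The Lagrangian is $L(x,y)=f(x)+\sum_jy^jg_j(x)$.

Many such methods take their search direction at $x\in X$ from the quadratic program

$$\begin{array}{ll}\min_{d,\gamma}&\frac12\langle d,Hd\rangle+\gamma\\ \text{s.t.}&\langle\nabla f(x),d\rangle\le\gamma,\\ &g_j(x)+\langle\nabla g_j(x),d\rangle\le\eta\gamma,\quad j=1,\dots,m,\end{array}\qquad QP(x,H,\eta)$$

where $H$ is symmetric positive definite. For $\eta=0$ the solution $d(x,H,\eta)$ is the SQP direction. A positive *tilting parameter* $\eta$ turns it toward the interior of $X$.

The older methods keep the tilt fixed. They include those of Polak [13], Pironneau and Polak [12], and Cawood and Kostreva [4], and the rates established for them are at best linear. Birge, Qi and Wei [1] keep their tilts bounded away from zero, and note that their method cannot converge superlinearly. Recent work on related first-order methods [9, 17] concerns global behavior.

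Fast local convergence has been obtained by making the direction approach the SQP direction. Panier and Tits [11] do so with three subproblems per iteration, and Qi and Wei [14] extend their analysis to degenerate problems. Lawrence and Tits [8] trace the slowness of the older methods to their lack of control over the tilt. Their algorithm **FSQP′** solves one least squares problem to drive $\eta_k$ to zero at the right speed, and a second one to bend the search path. The methods of [5, 7, 19] also use a vanishing tilt. To our knowledge, so does every published superlinearly convergent method based on this subproblem.

We ask whether this is necessary. *Can the directions $d(x,H,\eta)$, with $\eta>0$ fixed, yield superlinear convergence through the choice of step lengths alone?*

They can, for a simple reason. Let $\lambda^*\ne0$ be the multiplier vector at a regular solution $x^*$, and let $\mu^*=(1+\eta\sum_j\lambda^{*,j})^{-1}$. With suitable matrices the tilted direction is, to first order, $-A(x-x^*)$, where $A$ is diagonalizable with no eigenvalues other than $1$ and $\mu^*$. This holds for any number of active constraints, with or without strict complementarity. Steps of lengths $1$ and $1/\mu^*$ therefore remove the first order error, and the QP itself supplies an estimate of $\mu^*$. The difficulty is to make these steps compatible with feasibility and descent when no second order correction is available.

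We obtain three results.

- **Superlinear convergence for every fixed tilt** (Theorem 2). Assume linear independence, strong second order sufficiency at an accumulation point $x^*$ with $\nabla f(x^*)\ne0$, and uniform bounds and a Dennis–Moré condition on the matrices. Then the even iterates converge Q-superlinearly. They converge Q-quadratically at a nondegenerate vertex, or when second derivatives are Lipschitz and the matrices are first order accurate. Each iteration uses one QP and, eventually, one trial point.
- **A matching lower bound** (Theorem 3). On $C^2$ problems solved at a nondegenerate vertex, no deterministic method that evaluates only along fixed-tilt search lines guarantees an R-order per evaluation above the value $\sqrt2$ that we attain.
- **A vanishing tilt can be much slower** (Theorem 4). On a polynomial problem that satisfies our assumptions but not the strict complementarity assumed in [8], **FSQP′** converges sublinearly from suitable initial data.

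Taking reciprocal eigenvalues as step lengths is classical for linear systems [18]. Alternating centering steps with long steps is familiar from predictor-corrector methods [10]. Closest in spirit is the work of Tsuchiya and Monteiro [16], who made the affine scaling method for linear programming superlinearly convergent by changing only its step lengths.

Section 2 states the algorithm. Section 3 contains its analysis and the lower bound. Section 4 treats the choice of matrices and the example. Limitations are discussed in Section 5, and Section 6 concludes.

## 2 Algorithm

The following are standing hypotheses.

**Assumption 1:** $X\ne\emptyset$, and $f,g_1,\dots,g_m$ are of class $C^2$.

**Assumption 2:** At every $x\in X$, the gradients of the active constraints are linearly independent.

Fix $\eta>0$. Eliminating $\gamma$ turns $QP(x,H,\eta)$ into the minimization of a strongly convex function, so the solution $(d,\gamma)$ is unique. It is characterized by feasibility and the existence of multipliers $\mu\ge0$, $\lambda\ge0$ with

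$$Hd+\mu\nabla f(x)+\sum_j\lambda^j\nabla g_j(x)=0,\qquad \mu+\eta\sum_j\lambda^j=1,\tag{1}$$

each multiplier being zero unless its constraint is active. Taking the inner product with $d$ gives

$$-\gamma=\langle d,Hd\rangle-\sum_j\lambda^jg_j(x).\tag{2}$$

Define the smallest slack $s(x)=\min_j(-g_j(x))$, and the slack $\delta=-\eta\gamma$ requested by the QP. For $x\in X$, (1) and (2) imply

$$\delta\ge\eta\langle d,Hd\rangle+(1-\mu)s(x).\tag{3}$$

At odd iterations the algorithm tries to extend the step toward $1/\mu_k$. A ratio test stops it where the linearized slack falls to $C_k\|d_k\|^2$. The constant $C_k$ is learned from rejected trial points, an idea also used for the tilts in [1] and [8, Section 4]. Here it has no effect on the direction.

**Algorithm FT**

*Parameters:* $\eta>0$, $\alpha\in(0,1)$, $\beta\in(0,1)$.

*Data:* $x_0\in X$, $H_0$ symmetric positive definite, $C_0>0$.

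*Step 0 - Initialization.* Set $k\leftarrow0$.

*Step 1 - Direction.* Solve $QP(x_k,H_k,\eta)$ for $(d_k,\gamma_k)$, with multipliers $(\mu_k,\lambda_k)$. If $d_k=0$, stop. Set $\delta_k=-\eta\gamma_k$.

*Step 2 - Long step.* Skip this step unless $k$ is odd, $\mu_k>0$ and $C_k\|d_k\|^2\le\delta_k$. Let $t$ be the largest number in $[1,1/\mu_k]$ with

$$g_j(x_k)+t\langle\nabla g_j(x_k),d_k\rangle\le-C_k\|d_k\|^2,\quad j=1,\dots,m.\tag{4}$$

If $x_k+td_k\in X$ and $f(x_k+td_k)\le f(x_k)+\alpha\gamma_k$, set $t_k=t$ and go to Step 4.

*Step 3 - Backtracking.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$s(x_k+td_k)\ge(1-t)s(x_k)+\alpha t\delta_k,\qquad f(x_k+td_k)\le f(x_k)+\alpha t\gamma_k.\tag{5}$$

*Step 4 - Updates.* Set $x_{k+1}=x_k+t_kd_k$ and choose $H_{k+1}$. Set $C_{k+1}=2C_k$ if a trial point was rejected in this iteration, and $C_{k+1}=C_k$ otherwise. Increase $k$ by one and return to Step 1.

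Whenever Step 2 is executed, $t=1$ satisfies (4), so the trial step exists. If constraints are checked first, $f$ is never evaluated outside $X$.

## 3 Convergence Analysis

### 3.1 Global Convergence

**Assumption 3:** The matrices $H_k$ are symmetric, with eigenvalues in a fixed interval $[\sigma_1,\sigma_2]$, $\sigma_1>0$.

**Lemma 1.** *Under Assumptions 1 and 3, let $Y\subset X$ be compact. There are constants $c_1>0$ and $\underline t\in(0,1]$ such that, if $x_k\in Y$ and $d_k\neq0$, every $t\in(0,1]$ with $t\|d_k\|^2\le c_1\delta_k$ satisfies (5). Moreover $t_k\ge\underline t$, $x_{k+1}\in X$, and*

$$f(x_{k+1})\le f(x_k)-\alpha\underline t\,|\gamma_k|.\tag{6}$$

*Proof.* By (1), the multipliers and $d_k$ are bounded for $x_k\in Y$. Taylor's theorem and the QP constraints thus give a constant $K$ such that, for $t\in[0,1]$,

$$f(x_k+td_k)\le f(x_k)+t\gamma_k+Kt^2\|d_k\|^2,$$
$$g_j(x_k+td_k)\le(1-t)g_j(x_k)-t\delta_k+Kt^2\|d_k\|^2.$$

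The first claim follows with $c_1=(1-\alpha)\min\{1,1/\eta\}/K$. By (3), we may take $\underline t=\min\{1,\beta c_1\eta\sigma_1\}$. The acceptance tests then give feasibility and (6). □

**Theorem 1.** *Under Assumptions 1–3, Algorithm **FT** either stops at a KKT point of (P) or generates a sequence whose accumulation points are all KKT points. Along a subsequence converging to a point $x^*$ with multiplier vector $\lambda^*$,*

$$(d_k,\gamma_k)\to0,\qquad(\mu_k,\lambda_k)\to(\mu^*,\mu^*\lambda^*),\qquad\mu^*=\Big(1+\eta\sum_j\lambda^{*,j}\Big)^{-1}.$$

*Proof.* If $x^*$ is an accumulation point, then $f(x_k)$ decreases to $f(x^*)$. Along the subsequence, (6) gives $\gamma_k\to0$, and (2) gives $d_k\to0$ and $\lambda_k^jg_j(x_k)\to0$. By (1), the multipliers are bounded, and each of their limits $(\mu,\lambda)$ is a Fritz John vector at $x^*$ with $\mu+\eta\sum_j\lambda^j=1$. Assumption 2 forces $\mu>0$ and makes $\lambda/\mu$ the unique KKT multiplier vector. If $d_k=0$, then $\gamma_k=0$ and the same argument applies at $x_k$. □

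### 3.2 Local Convergence

From now on the sequence is infinite. For an accumulation point $x^*$, let $J$ be the active set, $J^+=\{j:\lambda^{*,j}>0\}$ and $J^0=J\setminus J^+$. Put

$$a_j=\nabla g_j(x^*),\qquad W=\nabla^2_{xx}L(x^*,\lambda^*),\qquad e_k=x_k-x^*.$$

Let $P$ be the orthogonal projection onto $\{w:\langle a_j,w\rangle=0,\ j\in J^+\}$. We call $x^*$ a *nondegenerate vertex* if $P=0$.

**Assumption 4:** There is an accumulation point $x^*$ at which $\nabla f(x^*)\ne0$ and $W$ is positive definite on the range of $P$.

In particular $\lambda^*\neq0$, so $0<\mu^*<1$.

**Lemma 2.** *Under Assumptions 1–4, $x_k\to x^*$.*

*Proof.* The point $x^*$ is a strict local minimizer, and all accumulation points have the same objective value. Hence some closed ball about $x^*$ contains no other accumulation point, and the iterates in this ball converge to $x^*$. Along them $d_k\to0$, and $t_k\le1/\mu_k$ is eventually bounded. Their successors therefore eventually lie in the ball too. □

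**Lemma 3.** *Under Assumptions 1–4, the quantities $d_k$, $e_{k+1}$, $\mu_k-\mu^*$ and $\lambda_k-\mu^*\lambda^*$ are $O(\|e_k\|)$, and*

$$\delta_k=\eta\mu^*\langle\nabla f(x^*),e_k\rangle+O(\|e_k\|^2).\tag{7}$$

*Proof.* Let $y_k=\lambda_k/\mu_k$. By Theorem 1, for large $k$ we have $y_k^j=0$ for $j\notin J$ and $y_k^j>0$ for $j\in J^+$. Write (1) as

$$\mu_k^{-1}H_kd_k+\nabla_xL(x_k,\lambda^*)+\sum_{j\in J}(y_k^j-\lambda^{*,j})\nabla g_j(x_k)=0.\tag{8}$$

Linear independence gives $y_k-\lambda^*=O(\|e_k\|+\|d_k\|)$, and (2) gives $\delta_k=O(\|e_k\|+\|d_k\|^2)$.

If $y_k^j\ne\lambda^{*,j}$, then $y_k^j>0$, so $\langle\nabla g_j(x_k),d_k\rangle=-g_j(x_k)-\delta_k$. The inner product of (8) with $d_k$ therefore yields

$$\|d_k\|^2=O\big((\|e_k\|+\|d_k\|)(\|e_k\|+\|d_k\|^2)\big).$$

Since $e_k,d_k\to0$, it follows that $d_k=O(\|e_k\|)$. The other bounds follow because $t_k$ is bounded and $\mu_k=(1+\eta\sum_jy_k^j)^{-1}$. Finally, (2) now reads

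$$\delta_k=-\eta\mu^*\sum_j\lambda^{*,j}\langle a_j,e_k\rangle+O(\|e_k\|^2),$$

which is (7). □

Let $h$ solve

$$\min\tfrac12\langle h,Wh\rangle\quad\text{s.t.}\quad\langle a_j,h\rangle=-1\ \ (j\in J^+),\qquad\langle a_j,h\rangle\le-1\ \ (j\in J^0).$$

It exists and is unique by Assumptions 2 and 4. (It is the direction in which the solution moves when all constraints are tightened equally; see [6].) There are multipliers $\nu^j\ge0$ with

$$P\Big(Wh+\sum_{j\in J^0}\nu^ja_j\Big)=0,\qquad\nu^j(\langle a_j,h\rangle+1)=0.\tag{9}$$

Define

$$A=I-\eta\mu^*\,h\nabla f(x^*)^T.$$

Since $\langle\nabla f(x^*),h\rangle=\sum_j\lambda^{*,j}$, we have $Ah=\mu^*h$. On the hyperplane orthogonal to $\nabla f(x^*)$, the matrix $A$ acts as the identity. Errors will be measured by

$$r_k=\|P(H_k-\mu^*W)d_k\|+\|P(\nabla_xL(x_k,\lambda^*)-We_k)\|+\|e_k\|^2,$$

whose last two terms are $o(\|e_k\|)$.

**Lemma 4.** *Under Assumptions 1–4,*

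$$e_k+d_k=\delta_kh+O(r_k),\qquad d_k=-Ae_k+O(r_k),\qquad e_k=O(\|d_k\|).$$

*Proof.* For $j\in J$, put

$$l^j=g_j(x_k)+\langle\nabla g_j(x_k),d_k\rangle=\langle a_j,e_k+d_k\rangle+O(\|e_k\|^2).$$

By linear independence there is $q=e_k+d_k+O(\|e_k\|^2)$ with $\langle a_j,q\rangle=l^j$ for all $j\in J$. Let $w=q-\delta_kh$. For $j\in J^+$ we have $l^j=-\delta_k$, so $Pw=w$.

Apply $P$ to (8), use Lemma 3, and subtract $\delta_k$ times the first equation in (9). This gives

$$P\Big(Ww+\sum_{j\in J^0}(y_k^j-\delta_k\nu^j)a_j\Big)=O(r_k).\tag{10}$$

For $j\in J^0$, complementarity in the two quadratic programs gives

$$(y_k^j-\delta_k\nu^j)\langle a_j,w\rangle=-\delta_ky_k^j(\langle a_j,h\rangle+1)-\delta_k\nu^j(l^j+\delta_k)\ge0.$$

The inner product of (10) with $w$ thus shows that $\langle w,Ww\rangle\le O(r_k\|w\|)$. Hence $w=O(r_k)$, which is the first claim. The second follows from (7).

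For the third, $\delta_k\le-\eta\langle\nabla f(x_k),d_k\rangle=O(\|d_k\|)$ and $r_k=O(\|d_k\|)+o(\|e_k\|)$. The first claim then gives $e_k=O(\|d_k\|)+o(\|e_k\|)$. □

Together with (3), the last claim implies

$$\|e_k\|^2=O(\delta_k).\tag{11}$$

A linear rate, of the kind found in [12], follows without any accuracy requirement on $H_k$.

**Lemma 5.** *Under Assumptions 1–4, $x_k\to x^*$ at least R-linearly.*

*Proof.* Let $\Delta_k=f(x_k)-f(x^*)$. By (7) and (11), $\Delta_k=O(\delta_k)$. By (6), $\Delta_k$ then decreases geometrically and $\delta_k=O(\Delta_k)$. Now apply (11). □

**Assumption 5:** $P(H_k-\mu^*W)Pd_k=o(\|d_k\|)$.

This is the counterpart of Assumption 6 in [8], with an additional factor $\mu^*$. The matrices should model the Hessian of $\mu_kf+\sum_j\lambda_k^jg_j$, so the QP multipliers are *not* to be normalized.

For $j\in J^+$, (2) gives $g_j(x_k)=O(\delta_k)$, and so $\langle a_j,d_k\rangle=O(\delta_k)$ by (11). Hence $(I-P)d_k=O(\delta_k)$. Under Assumption 5, Lemma 4 therefore yields

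$$e_k+d_k=o(\|e_k\|)+O(\delta_k).\tag{12}$$

The next result explains why no second order correction is needed. The slack kept by the line search comes to dominate the curvature of the constraints.

**Proposition 1.** *Under Assumptions 1–5, only finitely many trial points are rejected. In particular, $C_k$ is eventually constant and $t_k=1$ for all large even $k$.*

*Proof.* Suppose not, so that $C_k\to\infty$. Write $s_k=s(x_k)$.

Suppose Step 2 is executed at a large $k$. Its trial step $t$ is bounded, so for a constant $K$,

$$s(x_k+td_k)\ge(C_k-K)\|d_k\|^2,$$
$$f(x_k+td_k)-f(x_k)\le\gamma_k+K\|d_k\|^2\le(1-K\eta/C_k)\gamma_k.$$

The trial point is therefore accepted and strictly feasible. Points accepted in Step 3 are also strictly feasible, so $V_k=\|e_k\|^2/s_k$ is defined for all large $k$. Since $e_{k+1}=O(\|d_k\|)$, Step 2 produces $V_{k+1}=O(1/C_k)$.

Suppose instead that Step 3 is used. The function $(e,s)\mapsto\|e\|^2/s$ is convex for $s>0$ and nonincreasing in $s$. By (5),

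$$V_{k+1}\le(1-t_k)V_k+t_k\frac{\|e_k+d_k\|^2}{\alpha\delta_k}.$$

The last term tends to zero by (11) and (12).

In both cases $V_{k+1}\le(1-\underline t)V_k+o(1)$, so $V_k\to0$. By (3) and $\mu^*<1$,

$$\|d_k\|^2/\delta_k=O(V_k)\to0.$$

Lemma 1 now shows that Step 3 eventually accepts $t=1$. No trial point is then rejected at large $k$, a contradiction. □

It remains to show that the ratio test does not cut the long step too short.

**Lemma 6.** *Under Assumptions 1–5, let $k$ run through the even integers and let $R_k\ge\|e_k\|^2$. Suppose that, uniformly for $j\in J$ and $t\in[1,1/\mu_{k+1}]$,*

$$g_j(x_{k+1})+t\langle\nabla g_j(x_{k+1}),d_{k+1}\rangle\le-(1-t\mu_{k+1})\delta_k+O(R_k).\tag{13}$$

*Then $(1-t_{k+1}\mu_{k+1})\delta_k=O(R_k)$.*

*Proof.* Let $C$ be the final value of $C_k$. For large $k$ we have $t_k=1$ and $t_{k+1}\in[1,1/\mu_{k+1}]$. Since $d_{k+1}=O(\|e_k\|)$, there is a constant $K$ such that $KR_k$ bounds the sum of $C\|d_{k+1}\|^2$ and the absolute value of the remainder in (13).

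If $KR_k\ge\alpha(1-\mu_{k+1})\delta_k$, then $\delta_k=O(R_k)$ and the claim holds. Otherwise, (3) and (5) give

$$\delta_{k+1}\ge(1-\mu_{k+1})s(x_{k+1})\ge\alpha(1-\mu_{k+1})\delta_k>C\|d_{k+1}\|^2,$$

so Step 2 is executed at iteration $k+1$. The number $t'=(1-KR_k/\delta_k)/\mu_{k+1}$ lies in $[1,1/\mu_{k+1}]$. It satisfies (4) for $j\in J$ by (13), and for $j\notin J$ when $k$ is large. The trial step is accepted by Proposition 1, so $t_{k+1}\ge t'$, which proves the claim. □

**Theorem 2.** *Under Assumptions 1–5, for any fixed $\eta>0$, we have $e_{k+1}=O(\|e_k\|)$ and the following.*

*(i) If*

$$P(H_k-\mu^*W)d_k=o(\|d_k\|),\tag{14}$$

*then $e_{k+2}=o(\|e_k\|)$ for even $k$.*

*(ii) Suppose that $x^*$ is a nondegenerate vertex, or that the second derivatives are Lipschitz near $x^*$ and*

$$P(H_k-\mu^*W)d_k=O(\|d_k\|^2).\tag{15}$$

*Then $e_{k+2}=O(\|e_k\|^2)$ for even $k$.*

*(iii) If strict complementarity holds, then $e_{k+4}=o(\|e_k\|)$ along the whole sequence, even without (14).*

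*Proof.* Let $k$ be even and large, so that $t_k=1$.

For (i) and (ii), take $R_k=r_k+r_{k+1}$. Lemma 4 and $Ah=\mu^*h$ give

$$e_{k+1}=\delta_kh+O(R_k),\qquad d_{k+1}=-\mu^*\delta_kh+O(R_k).$$

By Lemma 3, $(\mu_{k+1}-\mu^*)\delta_k=O(\|e_k\|^2)$. Hence, for $t\in[1,1/\mu_{k+1}]$,

$$e_{k+1}+td_{k+1}=(1-t\mu_{k+1})\delta_kh+O(R_k).\tag{16}$$

The left side of (13) equals $\langle a_j,e_{k+1}+td_{k+1}\rangle+O(\|e_k\|^2)$, and $\langle a_j,h\rangle\le-1$. So (13) holds, and Lemma 6 and (16) give

$$e_{k+2}=O(r_k+r_{k+1}).$$

In case (i), $r_i=o(\|e_i\|)$ along the whole sequence. In case (ii), $r_i=O(\|e_i\|^2)$. Both claims follow.

In case (iii), every $j\in J$ is eventually active in the QP, so $g_j(x_{k+1})=-\delta_k+O(\|e_k\|^2)$ for $j\in J$. By (1) and (2), $\delta_{k+1}=(1-\mu_{k+1})\delta_k+O(\|e_k\|^2)$. The left side of (13) is therefore

$$(1-t)g_j(x_{k+1})-t\delta_{k+1}=-(1-t\mu_{k+1})\delta_k+O(\|e_k\|^2).$$

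Lemma 6 with $R_k=\|e_k\|^2$ gives $g_j(x_{k+2})=O(\|e_k\|^2)$ for $j\in J$. Then $\delta_{k+2}=O(\|e_k\|^2)$ by (2), and $e_{k+3}=o(\|e_k\|)$ by (12). Since a single step increases the error by at most a bounded factor, the claim follows for both parities. □

Condition (14) is the usual one-sided Dennis–Moré condition [2], with the factor $\mu^*$. It implies Assumption 5.

Step 2 is essential. If it is deleted, the proof of Proposition 1 still gives $\|e_k\|^2=o(\delta_k)$ and eventually $t_k=1$. Then (7) and $\gamma_k=\langle\nabla f(x_k),d_k\rangle$ give $\Delta_{k+1}/\Delta_k\to1-\mu^*$, so the convergence is only linear.

### 3.3 Optimality of the Order

Consider minimizing $x^1+x^2$ subject to $-x\le0$ in $\mathbb R^2$, and put $\theta=\eta/(1+2\eta)$. For all sufficiently small $x\ge0$, uniformly over the matrices allowed by Assumption 3,

$$d(x,H,\eta)=\theta(x^1+x^2)(1,1)-x.\tag{17}$$

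Indeed, this $d$, with $\gamma=d^1+d^2$, makes all three QP constraints active. The multipliers determined by (1) tend to $1/(1+2\eta)>0$ as $x\to0$.

An exact line search along (17) takes $(c,0)$ to $(0,c\eta/(1+\eta))$, and so zigzags at a linear rate. Greedy steps are thus worse than those of Algorithm **FT**. We now show that no rule has a better worst-case order.

A *fixed-tilt method* is a deterministic procedure that evaluates the problem functions and their derivatives at points $\xi_0,\xi_1,\dots$. After evaluating at a feasible $\xi_i$, it chooses a matrix $H_i$ as in Assumption 3 and obtains the line $\xi_i+\mathbb R\,d(\xi_i,H_i,\eta)$. Each new point, feasible or not, must lie on a line already obtained. Algorithm **FT** is such a method. In the setting of Theorem 2(ii), Proposition 1 shows that it achieves $\|\xi_N-x^*\|\le\exp(-c\,2^{N/2})$ for some $c>0$ and all large $N$.

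**Theorem 3.** *For every $\eta>0$ and every fixed-tilt method, there are $\epsilon\in(0,1)$ and a problem with $n=m=2$ with the following properties. It satisfies Assumptions 1 and 2, has bounded feasible level sets, and has a unique KKT point $x^*$, which is a nondegenerate vertex. From the feasible point $\xi_0=(1,1)$, the method's evaluation points satisfy*

$$\|\xi_N-x^*\|\ge\epsilon^{\,2^{(N+1)/2}}\quad\text{for all }N.$$

*Proof.* Take $f(x)=x^1+x^2$ and $g(x)=\psi(x)-x$, where $\psi:\mathbb R^2\to\mathbb R^2$ is built as the method runs. Let $\rho_N=2^N\epsilon^{2^{N/2}}$. Choose $\epsilon$ so small that $\rho_{N+1}\le\theta\rho_N/64$ for all $N$ and that (17) holds for $\|x\|\le\epsilon$. Fix a smooth function $\chi$ equal to $1$ for $\|x\|\le\frac12$ and to $0$ for $\|x\|\ge1$.

Starting from $\psi_0=0$ and $p_0=0$, we set

$$\psi_{N+1}(x)=\psi_N(x)+\chi\Big(\frac{x-p_N}{\omega_N}\Big)b_N,\qquad p_{N+1}=p_N+b_N,$$

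with $\omega_N\in\{\rho_N/16,\rho_N/2\}$ and $\|b_N\|\le2\rho_{N+2}/\theta$. The evaluation at $\xi_N$ is answered using $\psi_{N+1}$.

Let $B_N$ and $B_N'$ be the open balls about $p_N$ of radii $\rho_N$ and $2\rho_{N+1}$. Since $\|b_N\|\le\rho_{N+1}$, we have $B_{N+1}\subset B_N'\subset B_N$. We maintain three properties:

(a) $\psi_N\equiv p_N$ on $B_N$;

(b) $B_N$ contains none of $\xi_0,\dots,\xi_{N-1}$;

(c) $B_N'$ meets none of the lines obtained at these points.

They hold for $N=0$. Given them for $N$, we have $\xi_N\notin B_N'$. There are two cases.

*Case 1: $\|\xi_N-p_N\|\ge\rho_N/8$.* Take $\omega_N=\rho_N/16$. The answer at $\xi_N$, and hence the new line, does not depend on $b_N$. Choose $b_N$ of length $2\rho_{N+2}$, normal to that line and pointing away from it. If there is no new line, take $b_N=0$.

*Case 2: $\|\xi_N-p_N\|<\rho_N/8$.* Take $\omega_N=\rho_N/2$, so that $\psi_{N+1}\equiv p_{N+1}$ near $\xi_N$. Take $b_N=(\pm2\rho_{N+2}/\theta,0)$, with the sign chosen so that $w=\xi_N-p_{N+1}$ satisfies $|w^1-w^2|\ge2\rho_{N+2}/\theta$. If $\xi_N$ is feasible, then $w\ge0$, and the direction is (17) with $w$ in place of $x$. Its norm is at most $w^1+w^2$. The distance from $p_{N+1}$ to the new line is therefore

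$$\frac{\theta(w^1+w^2)\,|w^1-w^2|}{\|d\|}\ge2\rho_{N+2}.$$

In both cases the new line misses $B_{N+1}'$, which gives (c). Property (b) follows from $B_{N+1}\subset B_N'$. Property (a) follows because $\omega_N/2\ge2\rho_{N+1}$.

The $N$th increment has first derivatives of size $O(\epsilon^{2^{N/2}})$ and second derivatives of size $O(\rho_{N+2}/\rho_N^2)=O(2^{-N})$, with constants independent of $\epsilon$. Hence $\psi_N$ converges in $C^2$ to a bounded function $\psi$, and $\|D\psi\|\le\frac14$ if $\epsilon$ was chosen small enough. Assumptions 1 and 2 and the boundedness of the level sets follow.

Let $x^*=\lim p_N$. All increments after the $N$th are supported in the closed ball of radius $\rho_{N+1}/2$ about $p_{N+1}$, which also contains $x^*$. By (b), all answers are correct for $\psi$, and $\|\xi_N-x^*\|\ge\rho_{N+1}/2$. This implies the stated bound.

Finally, (a) gives $\psi(x^*)=x^*$. At any KKT point, $(I-D\psi^T)\lambda=(1,1)$ forces $\lambda>0$, so $x=\psi(x)$. As $\psi$ is a contraction, $x^*$ is the only KKT point, and it is a nondegenerate vertex. □

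## 4 Implementation and an Example

We first show how (14) and (15) can be enforced. For all sufficiently large $c\ge0$, the matrix

$$H^*=\mu^*\Big(W+c\sum_j\lambda^{*,j}a_ja_j^T\Big)$$

is positive definite, and $PH^*=\mu^*PW$. Let $[M]$ denote the symmetric matrix $M$ with its eigenvalues clipped to $[\sigma_1,\sigma_2]$. This operation is the Frobenius-norm projection onto a convex set, so it is nonexpansive.

*Secant rule.* Let $p=x_{k+1}-x_k$, $Q=I-pp^T/\|p\|^2$ and $F_k=\mu_kf+\sum_j\lambda_k^jg_j$. Let $M$ be the symmetric matrix with $QMQ=QH_kQ$ and

$$Mp=\nabla F_k(x_{k+1})-\nabla F_k(x_k)+c\sum_j\lambda_k^j\langle\nabla g_j(x_k),p\rangle\nabla g_j(x_k).$$

This is the Powell-symmetric-Broyden update. Set $H_{k+1}=[M]$.

*Newton rule.* Minimize $\|\nabla_xL(x_{k+1},\cdot)\|$ over vectors that vanish wherever $\lambda_k$ does, and let $y$ be the positive part of a minimizer. With derivatives evaluated at $x_{k+1}$, set

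$$H_{k+1}=\left[\frac{\nabla^2_{xx}L(x_{k+1},y)+c\sum_jy^j\nabla g_j\nabla g_j^T}{1+\eta\sum_jy^j}\right].$$

**Proposition 2.** *Under Assumptions 1, 2 and 4, suppose that the second derivatives are Lipschitz near $x^*$ and that the eigenvalues of $H_0$ and $H^*$ lie in $[\sigma_1,\sigma_2]$. Then the secant rule satisfies (14), and the Newton rule satisfies (15).*

*Proof.* Assumption 3 holds by construction, so Lemmas 2–5 apply.

For the secant rule we use the bounded deterioration argument of [3]. Let $E_k=H_k-H^*$. By Lemma 3, $Mp=H^*p+O(\|e_k\|\|p\|)$, so $M-H^*=QE_kQ+O(\|e_k\|)$. Since $p$ is parallel to $d_k$,

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\frac{\|E_kd_k\|^2}{\|d_k\|^2}+O(\|e_k\|).$$

By Lemma 5, $\sum_k\|e_k\|<\infty$. Summation gives $E_kd_k=o(\|d_k\|)$.

For the Newton rule, the support of $\lambda_k$ eventually lies between $J^+$ and $J$. Linear independence gives $y=\lambda^*+O(\|e_{k+1}\|)$. Hence $E_{k+1}=O(\|e_{k+1}\|)=O(\|d_{k+1}\|)$. □

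We next compare with **FSQP′**, as stated in [8, Section 2]. That algorithm solves $QP(x_k,H_k,\eta_k)$; let $I_k$ be the set of active linearized constraints $g_j$. It computes a correction $d^{\rm C}$ that minimizes

$$\tfrac1{2\kappa}\langle d_k+d^{\rm C},H_k(d_k+d^{\rm C})\rangle+\langle\nabla f(x_k),d_k+d^{\rm C}\rangle$$

subject to $g_j(x_k+d_k)+\langle\nabla g_j(x_k),d^{\rm C}\rangle=-\|d_k\|^\tau$ for $j\in I_k$, where $2<\tau<3$. (The October 2000 version prints $\kappa=\frac12$ where $\kappa=1$ appears to be intended. We allow both.) The correction is kept if $\|d^{\rm C}\|\le\|d_k\|$.

The algorithm then backtracks by a factor $\beta$ along $x_k+td_k+t^2d^{\rm C}$ until feasibility and the Armijo condition hold. Let $d^{\rm E}$ be the SQP direction at $x_{k+1}$ with the constraints in $I_k$ imposed as equalities and the others dropped. When $d_k$ and $d^{\rm E}$ are small and the multipliers of $d^{\rm E}$ are nonnegative, the new tilt satisfies $\eta_{k+1}\le\overline C\|d^{\rm E}\|^2$.

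With $x=(u,v,z)$, consider

$$\min\ z+\phi(u,v)\quad\text{s.t.}\quad-z\le0,\quad u^2-v\le0,\tag{18}$$

where $\phi=\frac12u^2+\frac12(v-u^3)^2+u^2v$. The solution is $x^*=0$, with $\lambda^*=(1,0)$ and $W=P=\operatorname{diag}(1,1,0)$. Thus $P(I-W)=0$, and the identity is an exact Hessian model for **FSQP′**.

**Theorem 4.** *Fix the parameters of both algorithms. Let $u_0>0$ be sufficiently small, and suppose $0\le v_0-u_0^2\le u_0^4$ and $0\le z_0\le u_0^2$. On problem (18):*

*(i) Algorithm **FT** with $H_k=I/(1+\eta)$ either stops at $0$, or its even iterates converge to $0$ Q-quadratically;*

*(ii) **FSQP′** with $H_k=I$ and $0<\eta_0\le u_0^2$ satisfies $\|x_k\|\ge c/(k+1)$ for some $c>0$ and all $k$.*

*Proof.* (i) On $X$ we have $f\ge z+\frac12u^2+\frac12(v-u^3)^2$, so the feasible level sets shrink to the origin. Under linear independence and strong second order sufficiency, a KKT point is isolated [15]. Theorems 1 and 2(ii) therefore apply, with $\mu^*=1/(1+\eta)$.

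(ii) Write $p=v-u^2$ and $S=\max\{320/\beta^2,2\overline C\}$. We show by induction that each iterate satisfies

$$0<u\le u_0,\qquad0\le p\le Su^4,\qquad0\le z\le(2u_0-u)u,\qquad\eta_k\le Su^2.\tag{19}$$

These hold initially. Below, $O$ and $o$ refer to $u_0\to0$, uniformly in $k$, and a plus sign marks the next iterate.

By (19), $\phi_u=u+O(u^3)$ and $\phi_v=2u^2-u^3+O(u^4)$. Moving $(u,v)$ by $-\sigma\nabla\phi$ changes $p$ to

$$p+\sigma a-\sigma^2\phi_u^2,\qquad a=2u\phi_u-\phi_v=u^3+O(u^4).\tag{20}$$

*The direction.* First solve the QP without the second constraint of (18). By (1), $d=(-\mu\nabla\phi,\lambda^1-\mu)$. The remaining QP constraints give $d^z\ge-z$ and

$$\|d\|^2\le|\gamma|\le\|\nabla\phi\|^2+z=o(u).$$

Hence $\lambda^1=\mu+o(1)$, $\mu=1-O(u^2)$ and $\delta=\eta_k|\gamma|=o(u^3)$. As $\lambda^1>0$, we have $d^z=\delta-z$, and $\|d\|=u(1+o(1))$.

The omitted linearized constraint has the value $-p-\mu a<-\delta$. So $d_k=d$ and $I_k=\{1\}$.

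*The arc.* The correction is $d^{\rm C}=(-(\kappa-\mu)\nabla\phi,\ \|d\|^\tau-\delta)$, and it is kept. Along the arc, $(u,v)$ moves by $-\sigma\nabla\phi$ with

$$\sigma=t\mu+t^2(\kappa-\mu)\in[t/2,t].$$

The third coordinate becomes $(1-t)z+t(1-t)\delta+t^2\|d\|^\tau\ge0$.

By (19) and (20), feasibility forces $t_k=O(u)$. The change in $f$ along the arc is $t\gamma+O(t^2u^2)$, with $\gamma=\langle\nabla f,d\rangle\le-u^2/2$. So the Armijo condition holds for all $t$ below a fixed positive constant. By (20), every $t\le\sqrt p/(2u)$ is then acceptable. The accepted step therefore has $\sigma\ge\beta\sqrt p/(4u)$.

*The induction step.* Since $t_k=O(u)$, we have $\sigma=t_k(1+O(u))$, and so

$$u^+=u\big(1-t_k+O(t_ku)\big)\in(0,u),\qquad u^+\ge u-O(u^2).\tag{21}$$

By (20),

$$p^+\le p+2\sigma u^3-\tfrac12\sigma^2u^2\le p+4u^4-\tfrac14\sigma^2u^2\le\Big(1-\frac{\beta^2}{64}\Big)p+4u^4.$$

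Thus $p^+\le(S-1)u^4\le S(u^+)^4$.

Next, $z^+\le(1-t_k)z+o(t_ku^2)$. Since $z/u=o(1)$, (21) gives

$$z^+/u^+\le z/u+o(t_ku)\le z/u+u-u^+\le2u_0-u^+.$$

Finally, $d^{\rm E}=(-\nabla\phi(u^+,v^+),-z^+)$, with multiplier $1-z^+>0$. So $\eta_{k+1}\le2\overline C(u^+)^2$, and (19) is preserved.

By (21), $1/u_{k+1}\le1/u_k+O(1)$, which proves the claim. □

## 5 Discussion

Theorem 4 does not contradict [8], where strict complementarity is assumed and its role is discussed. It shows that, without that assumption, even linear convergence can be lost. The tilt becomes too small for the weakly active constraint to enter $I_k$. That constraint is then neither tilted nor corrected for, yet it blocks every step. With a fixed tilt, Lemma 5 excludes such behavior for all matrices satisfying Assumption 3. We make no claim about the implementation in [8], whose correction subproblem is different.

The main limitation of Theorem 2 is the hypothesis $\nabla f(x^*)\ne0$. If it fails, then $\mu^*=1$, and (3) no longer gives a uniform lower bound on $\delta_k/s(x_k)$. Boundary solutions at which all multipliers vanish are therefore not covered. Neither are dependent active gradients, which [14] treats for the method of [11]. A separate fixed tilt $\eta^j$ for each constraint is covered, by replacing $g_j$ with $g_j/\eta^j$.

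A fixed tilt also has a cost. At a nondegenerate vertex, ordinary SQP is Newton's method and squares the error at each evaluation, although its iterates may be infeasible. Theorems 2 and 3 show that, on $C^2$ problems, a fixed-tilt method needs two evaluations per squaring in the worst case. The lower bound uses the full $C^2$ class, and we have not determined the optimal order for smoother data.

## 6 Conclusions

Under the assumptions of Section 3, the linear convergence of fixed-tilt methods comes from a single eigenvalue, $\mu^*$, which the QP multipliers estimate at no extra cost. Lengthening every second step removes it, while feasibility and descent are preserved. Neither a vanishing tilt nor a curved search path is needed. These results are theoretical, and the practical performance of Algorithm **FT** remains to be tested.
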